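\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\CM}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\DeclareMathOperator{\grad}{grad}

\begin{document}

\title{Sharp Smoothness Thresholds for Stratified\\ Riemannian Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how smooth a stratified objective must be for retracted stochastic subgradient descent to have convergent values and critical limit points. The existing theory on an $m$-dimensional manifold relies on Sard's theorem, which needs $m$ derivatives. We show that for stepsizes of order $k^{-b}$, with $1/2<b\le1$ and $m\ge2$, a stratification of H\"older class $p$ suffices if and only if $p\ge m-1$ and $p>2b/(3b-1)$. For an objective of class $p\in(1,3]$ on the whole manifold, with $p<m$ and bounded noise, the critical stepsize exponent is exactly $p/(3p-2)$. This is $3/7$ when the Hessian is Lipschitz. The main counterexample is an average of two functions, on which the sampling noise carries the iterates uphill infinitely often. The counterexamples exist on every manifold and for every retraction.
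\end{abstract}

\section{Introduction}
Let $\CM$ be a Riemannian manifold of dimension $m$, and suppose that the problem
\begin{equation}
\min_{x\in\CM}F(x):=\BE[f(x,\xi)]
\end{equation}
is approached by Retraction-SGD,
\begin{equation}\label{eq:sgd}
x_{k+1}=R_{x_k}(-\alpha_kG_k).
\end{equation}
Here $F$ is locally Lipschitz, $G_k$ is a sampled subgradient, $R$ is a retraction and $\alpha_k\to0$.

Aspman, Kungurtsev and Roohi Seraji \cite[Theorem 3]{AKR} show that for tame objectives and Robbins--Monro stepsizes, bounded runs of \eqref{eq:sgd} have convergent values and critical limit points. Tameness gives them two tools \cite[Propositions 2 and 3]{AKR}: a \emph{variational stratification}, which is a partition of $\CM$ into pieces on which $F$ is smooth, and a Morse--Sard theorem. Their theorem leaves the order of smoothness unspecified. We ask how far it extends when only the first tool is available, and with how few derivatives.

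For stratified functions on $\BR^m$, the best result we know is that of Davis, Drusvyatskiy, Kakade and Lee \cite[Corollary 5.9]{DDKL}. It needs $C^m$ strata, so that Sard's theorem applies on each of them. The same requirement appears in the smooth theory \cite{Benaim}.

Sard's theorem can be avoided when the gradient is regular everywhere. For a Lipschitz gradient, $\sum\alpha_k^2<\infty$ suffices \cite{BT}; see \cite{Bonnabel} for manifolds. For a $\nu$-H\"older gradient, the known condition is $\sum\alpha_k^{1+\nu}<\infty$ \cite{Lei,Patel}.

The closest counterexample is due to R\'ios-Zertuche \cite{RZ}. He constructs a path differentiable function on the plane, together with stepsizes, for which a subgradient sequence has oscillating values and noncritical limit points. That example does not locate a threshold for the smoothness or for the stepsizes. See \cite{DD} for general Lipschitz functions. The recent semialgebraic examples \cite{Kong,Li} concern convergence of the iterates and minimality of the limit, which are different questions.

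\subsection{Contributions}

\paragraph{The Threshold}
For stepsizes of order $k^{-b}$ with $1/2<b\le1$, the range used in \cite{AKR}, Theorem \ref{th:main} gives a complete answer. In dimension $m\ge2$, a stratification of class $p$ suffices exactly when
\[
p\ge m-1\qquad\text{and}\qquad p>\frac{2b}{3b-1}.
\]
In particular, the least integer order that works under the Robbins--Monro conditions is $\max(2,m-1)$.

\paragraph{Structure of the Convergence Theory}
Theorem \ref{th:pos} uses Sard's theorem only on strata of positive codimension, which saves one derivative. On the open strata we bound directly how much $F$ can increase. For $1<p\le2$ we use a mollified objective, in the spirit of the treatment of H\"older gradients in \cite{DGN}. This weakens the condition $\sum\alpha_k^p<\infty$ to $\sum\alpha_k^{3-2/p}<\infty$. For $2<p\le3$ and bounded noise, a pathwise inequality for quadratics gives the same exponent, and so allows stepsizes that are not square summable.

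\paragraph{Structure of the Counterexamples}
Both examples start from Whitney's function \cite{Whitney}, which increases along an arc of critical points. We close the arc with a noncritical descent and make the iterates travel around the resulting loop forever. Theorem \ref{th:det} does this without noise when $p<m-1$. It uses the device of \cite{RZ} of altering the objective near each iterate.

That device is too rough for Theorem \ref{th:noise}, where the objective must be of class $p$ everywhere. There we add small oscillations that turn noise in one fixed direction into a drift in any prescribed direction. The mechanism is that of a Brownian motor driven by anisotropic noise \cite{Reimann,FR}, and we analyse it with perturbed test functions \cite{Kushner}.

\paragraph{Paper outline}
Sections \ref{s:back} and \ref{s:strat} fix the setting. Section \ref{s:sa} states the results, and Section \ref{s:disc} describes what remains open. The proofs are in the appendix.

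\section{Background on Retractions and H\"older Classes}\label{s:back}
Throughout, $\CM$ is a smooth, connected and complete Riemannian manifold of dimension $m\ge2$, with metric $g$. We write $\grad$ for the Riemannian gradient and $\nabla$ for the Euclidean gradient in a chart.

\begin{definition}[Retraction]
A retraction is a smooth map $R:T\CM\to\CM$ with $R_x(0)=x$ and $DR_x(0)=\mathrm{Id}$ for all $x$.
\end{definition}
In a chart or an embedding, $R_x(v)=x+v+O(|v|^2)$ for small $v$, locally uniformly in $x$.

\begin{definition}[H\"older classes]
We put $\CC^1=C^1$. For $p>1$, write $p=n+\nu$ with $n$ an integer and $0<\nu\le1$. Then $\CC^p$ consists of the $C^n$ maps whose derivatives of order $n$ are locally $\nu$-H\"older.
\end{definition}
Thus $\CC^2$ means a locally Lipschitz gradient and $\CC^3$ a locally Lipschitz Hessian. For integer $p$ we have $C^p\subset\CC^p$. We use Sard's theorem in the form due to Bates \cite{Bates}: the critical values of a real $\CC^p$ function on a manifold of dimension at most $p$ have measure zero.

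\section{Stratified Set Valued Fields on a Riemannian Manifold}\label{s:strat}
Let $F:\CM\to\BR$ be locally Lipschitz. Let $D:\CM\rightrightarrows T\CM$ be locally bounded, with closed graph and nonempty convex values $D(x)\subset T_x\CM$. A point $x$ is \emph{critical} if $0\in D(x)$.

\begin{definition}[Variational stratification, cf.\ \cite{BP,AKR}]\label{def:strat}
A $\CC^p$ variational stratification of $(F,D)$ is a locally finite partition of $\CM$ into embedded $\CC^p$ submanifolds, called strata, with two properties. The restriction of $F$ to each stratum $S$ is $\CC^p$. For $x\in S$, every element of $D(x)$ has orthogonal projection $\grad(F|_S)(x)$ onto $T_xS$.
\end{definition}

If the graph of $F$ has a $C^p$ Whitney stratification, as in \cite{DDKL}, then $F$ and its Clarke subdifferential satisfy this definition \cite{BDLS}. Our convergence theorem does not need the Whitney conditions, and our counterexamples satisfy them.

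\begin{remark}
The paper \cite{AKR} also recalls a stronger notion, in which $F$ has constant rank on every stratum. That condition makes the critical values on a compact set finite, so it already contains the Morse--Sard property. We do not impose it. Our examples are not tame, and they do not contradict \cite{AKR}.
\end{remark}

\section{Stochastic Approximation with Finite Smoothness}\label{s:sa}

\subsection{Definitions and standing assumptions}
The iterates are adapted to a filtration $(\mathcal F_k)$, the vector $G_k$ is $\mathcal F_{k+1}$-measurable, and $\BE_k$ denotes expectation given $\mathcal F_k$.

\begin{assumption}\label{as:1}
The stepsizes are deterministic and positive, with $\alpha_k\to0$ and $\sum\alpha_k=\infty$. There is a locally bounded function $L$ such that
\[
\BE_kG_k\in D(x_k),\qquad \BE_k|G_k|^2\le L(x_k)^2 .
\]
\end{assumption}

We study the following property.
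\begin{itemize}
\item[(C)] Almost surely on the event that $(x_k)$ is bounded, $F(x_k)$ converges and every limit point of $(x_k)$ is critical.
\end{itemize}

\subsection{Convergence Results}

\begin{theorem}[Convergence]\label{th:pos}
Let Assumption \ref{as:1} hold, and let $(F,D)$ have a $\CC^p$ variational stratification with $p>1$. Suppose that every stratum of positive codimension has dimension at most $p$. Then \textup{(C)} holds in each of the following cases.
\begin{enumerate}
\item[(i)] With $q=\min(p,2)$, we have $\sum\alpha_k^{3-2/q}<\infty$. If $q<2$, the stepsizes are also nonincreasing.
\item[(ii)] We have $p>2$, $|G_k|\le L(x_k)$, and $\alpha_k\sim ak^{-b}$ with $a>0$ and $q/(3q-2)<b\le1/2$, where $q=\min(p,3)$.
\end{enumerate}
\end{theorem}

The condition on the strata always holds if $p\ge m-1$. It also holds in every dimension if $\CM$ is the only stratum.

\subsection{Counterexamples}
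Below $m-1$ derivatives the method can fail even without noise.

\begin{theorem}[Too few derivatives]\label{th:det}
Let $p=1$ or $1<p<m-1$. Fix a retraction and stepsizes with $\alpha_k\to0$, $\sum\alpha_k=\infty$ and $\inf_k2^k\alpha_k>0$. There is a compactly supported $F\in C^1(\CM)$ with the following properties.
\begin{enumerate}
\item If $p>1$, there is a smooth compact hypersurface $S$ such that $F$ is $\CC^p$ on $S$ and on $\CM\setminus S$.
\item For all $x_0$ in a nonempty open set, the iterates \eqref{eq:sgd} with $G_k=\grad F(x_k)$ are bounded, have a limit point at which $\grad F\ne0$, and have nonconvergent values $F(x_k)$.
\end{enumerate}
\end{theorem}

The second example shows that the exponent $3-2/p$ cannot be improved, even with a single stratum and two samples.

\begin{theorem}[The critical stepsize]\label{th:noise}
Let $1<p<m$, $a>0$ and
\[
\alpha_k=a(1+k)^{-b},\qquad b=\frac{p}{3p-2}.
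\]
There are compactly supported $F\in\CC^p(\CM)$ and $h\in C^\infty(\CM)$ with the following property. Let $f(x,\xi)=F(x)+\xi h(x)$ and $G_k=\grad f(x_k,\xi_{k+1})$, where the $\xi_k$ are independent fair signs. Fix a retraction and $\eta>0$.

For every large $k_0$ there is a nonempty open set of starting points $x_{k_0}$ from which, with probability at least $1-\eta$, the iterates are bounded, have a limit point at which $\grad F\neq0$, and have nonconvergent values $F(x_k)$.
\end{theorem}

Consider $F\in\CC^p(\CM)$ with $1<p\le3$ and $p<m$, bounded noise, and stepsizes $a(k+k_1)^{-b}$ with $k_1\ge1$. By Theorems \ref{th:pos} and \ref{th:noise}, property (C) holds for all $b\in(p/(3p-2),1]$ and can fail at $b=p/(3p-2)$. For $p=3/2$, $2$ and $3$ these thresholds are $3/5$, $1/2$ and $3/7$. The results of \cite{BT,Lei,Patel} require $b$ to exceed $2/3$, $1/2$ and $1/2$.

\subsection{The Exact Threshold}

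\begin{theorem}\label{th:main}
Fix $\CM$, a retraction, $p\ge1$, $a>0$ and $1/2<b\le1$. The following are equivalent.
\begin{enumerate}
\item Property \textup{(C)} holds whenever $(F,D)$ has a $\CC^p$ variational stratification, Assumption \ref{as:1} holds, and the stepsizes are nonincreasing with $\alpha_k\sim ak^{-b}$.
\item $p\ge m-1$ and $p>2b/(3b-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $p_b=2b/(3b-1)\in[1,2)$. If statement 2 holds, then $q=\min(p,2)>p_b$. This means $b(3-2/q)>1$, so Theorem \ref{th:pos}(i) applies.

Conversely, if $p=1$ or $p<m-1$, Theorem \ref{th:det} gives a counterexample with $D=\{\grad F\}$. The strata are $\CM$ alone, or $S$ and $\CM\setminus S$. If $1<p\le p_b$, apply Theorem \ref{th:noise} with exponent $p_b$, for which $p_b/(3p_b-2)=b$, and shift the index by $k_0$.
\end{proof}

\section{Discussion and Conclusions}\label{s:disc}
The two conditions in Theorem \ref{th:main} have different causes. Near a singular stratum the higher derivatives of $F$ are uncontrolled, so the stepsizes cannot compensate for a failure of Sard's theorem there.

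Inside an open stratum, a $\CC^p$ function can oscillate with amplitude $\alpha$ at wavelength $\alpha^{1/p}$. With stepsize $\alpha$, the noise turns these oscillations into a force of order $\alpha^{1-1/p}$. Working against a slope of the same order, this force raises $F$ by about $\alpha^{3-2/p}$ per step. The theorems show that for $p\le3$ this exponent is the worst possible.

One question outside the Robbins--Monro range remains open. For $3<p<m$, Theorem \ref{th:noise} gives failure at $b=p/(3p-2)$, while Theorem \ref{th:pos} gives convergence only for $b>3/7$. We expect the first value to be the threshold, but have not proved it.

\section{Appendix: Proofs}
We write $t_k=\sum_{i<k}\alpha_i$, and $n^+$ for the first index with $t_{n^+}\ge t_n+1$. The letters $c,C$ denote positive constants that may change from line to line. The symbol $\asymp$ means equality up to such factors.

\subsection{Preliminary Results}
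The first lemma is the usual consequence of the ODE method.

\begin{lemma}\label{lem:ode}
Assume the hypotheses of Theorem \ref{th:pos}, and let $K\subset\CM$ be compact. Almost surely on the event that all iterates lie in $K$, the distance from $x_k$ to $x_{k+1}$ tends to zero, and:
\begin{enumerate}
\item[(a)] $\max_{n\le k\le n^+}F(x_k)-F(x_n)\to0$;
\item[(b)] for each compact set $K'$ without critical points there is $\eta>0$ such that $F(x_{n^+})\le F(x_n)-\eta$ for all large $n$ with $x_n\in K'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Embed $\CM$ in a Euclidean space and write $x_{k+1}=x_k-\alpha_k(\BE_kG_k+\zeta_k)$. On the given event, almost surely,
\begin{equation}\label{eq:kc}
\max_{n\le k\le n^+}\Big|\sum_{n\le i<k}\alpha_i\zeta_i\Big|\to0 .
\end{equation}
Indeed, in case (i) we have $\sum\alpha_k^2<\infty$. Hence $\sum\alpha_k(G_k-\BE_kG_k)$ converges, and so does $\sum\alpha_k^2|G_k|^2$, which controls the retraction errors. In case (ii), the retraction contributes $O(\alpha_k)$ to $\zeta_k$. By Azuma's inequality, the martingale part of \eqref{eq:kc} exceeds $\epsilon$ with probability at most $C\exp(-c\epsilon^2n^b)$, which is summable.

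For a bounded sequence satisfying \eqref{eq:kc}, the time shifts of the affine interpolation of $(t_k,x_k)$ are relatively compact for locally uniform convergence. Every limit $\gamma$, as the shift tends to infinity, solves $\dot\gamma\in-D(\gamma)$ \cite[Proposition 1.3, Theorems 4.1 and 4.2]{BHS}. To apply that result, extend $D|_K$ to the ambient space by taking the convex hull of its values at the nearest points of $K$.

For almost every $t$, both $\gamma$ and $F\circ\gamma$ are differentiable at $t$, and $t$ is not isolated among the times spent in the stratum containing $\gamma(t)$. Then $\dot\gamma(t)$ is tangent to that stratum, and Definition \ref{def:strat} gives $(F\circ\gamma)'(t)=-|\dot\gamma(t)|^2$. So $F\circ\gamma$ is nonincreasing, and $F(\gamma(1))<F(\gamma(0))$ unless $\gamma(0)$ is critical. If (a) or (b) failed, a subsequence of shifts would converge to a solution contradicting this.
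\end{proof}

Both counterexamples use the next construction. It supplements Whitney's function with an infinitely long curve that approaches the critical arc at a controlled rate.

\begin{lemma}\label{lem:track}
Let $1<p<m$. There are $d\in(p,m)$, $c_0\in(0,1/10)$, a compactly supported $W\in\CC^p(\BR^m)$, and a smooth bounded unit speed curve $\Gamma:[1,\infty)\to\BR^m$ with the following properties. Put $r(s)=c_0s^{-1/(d-1)}$ and $T=\Gamma'$.
\begin{enumerate}
\item[(a)] We have $|\Gamma(s)-\Gamma(s')|\ge\frac12\min(|s-s'|,r(s))$. The open normal discs of radius $r(s)$ about $\Gamma(s)$, $s>1$, are disjoint and fill an open set $\CT$. Write $x\in\CT$ as $\Gamma(s)+\nu$ with $\nu\perp T(s)$. The derivatives in $x$ of order $i\ge1$ of $s$ and $\nu$ are $O(r^{1-i})$, and those of $T(s)$ are $O(r^{-i})$. Moreover, $\nabla|\nu|^2=2\nu$ and $\nabla s=\mu T$ with $0.9\le\mu\le1.1$.
\item[(b)] There are disjoint intervals $I_j=[s_j,s_j+1]$, $j\ge j_0$, with $s_j\asymp2^{j(d-1)}$ and
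\[
\Gamma(s_j+t)=(2+t)e_1+2^{-j}e_2\qquad(-1\le t\le2).
\]
At points of $\CT$ with $s=s_j+t\in I_j$, we have $W=1-c_1\int_0^t(u(1-u))^{d-1}du$. The constant $c_1$ is such that $W$ falls from $1$ to $0$.
\item[(c)] At all other points of $\CT$, we have $|\nabla W|\le C/s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=(x_1,x')$, and let $B$ be the closed unit ball. For small $\rho$, its interior contains $N\ge c\rho^{-m}$ disjoint balls $B_n=o_n+\rho B$. Define $d$ by $N=\rho^{-d}$. Then $p<d<m$ if $\rho$ is small enough.

There is a diffeomorphism $\Psi$ of $\BR^m$, equal to the identity outside a compact subset of $\operatorname{int}B$, such that
\[
\Psi(o_n+\rho x)=\Big(\frac nN-\frac12+\frac{x_1}{4N},\ \rho x'\Big)\qquad(1\le n\le N)
\]
for all $x$ in a neighbourhood of $B$. This follows from the disc theorem \cite[Chapter 8, \S3]{Hirsch}: two orientation preserving embeddings of finitely many disjoint closed $m$-discs in a connected oriented $m$-manifold, $m\ge2$, differ by a compactly supported diffeomorphism.

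\emph{A family of curves.} Let $\pi_1$ consist of the last $m-1$ components of $\Psi$. Define $\pi=\pi_1$ outside $\bigcup B_n$, and recursively
\[
\pi(o_n+\rho x)=\rho\,\pi(x)\qquad(x\in B).
\]
Put $\pi=0$ on the Cantor set of points lying in balls of every generation. Stopping the recursion at a finite depth, with $\pi_1$ as the last stage, gives smooth maps with uniformly bounded derivatives. They converge uniformly to $\pi$, so $\pi$ is Lipschitz. On balls of generation $i$ we have $|\pi|\le\rho^i$.

For $\delta>0$ let $L_\delta=\{\pi=\delta e_2\}$. If $\delta\ge1$, this is a straight line. In general it is obtained from $\Psi^{-1}(\BR e_1+\delta e_2)$ by replacing its chord in each $B_n$, if there is one, by $o_n+\rho(L_{\delta/\rho}\cap B)$. By induction, $L_\delta$ is a single smooth embedded curve that agrees with $\BR e_1+\delta e_2$ outside $B$. Its length $\Lambda(\delta)$ inside $B$ is bounded for $\delta\ge\rho$, and satisfies $\Lambda(\delta)-N\rho\Lambda(\delta/\rho)\asymp1$ for $\delta<\rho$. Hence $\Lambda(\delta)\asymp\delta^{1-d}$ for small $\delta$.

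Let $\delta\le1$ and $x\in L_\delta$. Let $i$ be the last generation of balls containing $x$, with $i=0$ outside $\bigcup B_n$. Then $\rho^i\ge\delta$. Within distance $c\rho^i$ of $x$, the map $\pi$ is a copy of the fixed submersion $\pi_1$, scaled by $\rho^i$. So within distance $c\delta$ of $x$, the curve $L_\delta$ is a single arc whose arclength derivatives of order $l$ are $O(\delta^{1-l})$.

\emph{The function.} Fix a smooth $\omega(x_1)$ equal to $0$ for $x_1\le-1/2$ and to $1$ for $x_1\ge1/2$. Choose a smooth $W_1$ such that:
\begin{itemize}
\item $W_1=\omega$ outside a compact subset of $\operatorname{int}B$;
\item $W_1(o_n+\rho x)=(n-1+\omega(x_1))/N$ for $x$ in a neighbourhood of $B$;
\item $W_1$ is locally constant near $\{\pi_1=0\}\setminus\bigcup\operatorname{int}B_n$.
\end{itemize}
These requirements are compatible. The last set consists of $N+1$ disjoint arcs, and the values prescribed at the ends of each arc agree; they are $0,1/N,\dots,1$ in turn.

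Define $W_*=W_1$ outside $\bigcup B_n$ and $W_*(o_n+\rho x)=(n-1+W_*(x))/N$. Explicitly, $W_*=\omega+\sum_{i\ge0}u_i$, where $u_i$ consists of disjoint copies of $N^{-i}(W_1-\omega)$ on the balls of generation $i$. The $\CC^p$ norm of $u_i$ is $O(\rho^{i(d-p)})$, so $W_*\in\CC^p$. Also
\begin{equation}\label{eq:flat}
|\nabla W_*|\le C|\pi|^{d-1}.
\end{equation}
Outside $\bigcup B_n$ this holds because $\nabla W_1$ vanishes where $|\pi_1|$ is small. The recursion multiplies both sides by $\rho^{d-1}$, and continuity covers the Cantor set.

To obtain $W$, subtract $c_1\int_{-\infty}^{x_1}((u-2)(3-u))_+^{d-1}du$ from $W_*$. Then multiply by a smooth cutoff equal to $1$ for $|x'|\le1$ and to $0$ for $|x'|\ge2$. The result is $\CC^p$ and vanishes unless $-1\le x_1\le3$.

\emph{The curve.} In the half plane $\{x_2\le0\}$ of the $(x_1,x_2)$-plane, fix a smooth closed convex curve that contains the segment $[-3,5]e_1$ and otherwise avoids the support of $W$. For $j\ge j_0$, with $j_0$ large, the $j$th lap of $\Gamma$ follows $L_{2^{-j}}$ from $x_1=-2$ to $x_1=4$. It then returns along the convex curve, at an outward distance equal to $2^{-j}$ times a fixed smooth profile. The profile decreases from $1$ to $1/2$ and is constant near both ends.

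Lap $j$ has length $\asymp2^{j(d-1)}$, so $2^{-j}\asymp s^{-1/(d-1)}$ along it. Other passages of $\Gamma$ stay at distance at least $c2^{-j}$. On the forward part this is because $\pi$ is Lipschitz, and on the return part because successive offsets have ratio $2$. So within distance $c2^{-j}$ of any point of lap $j$, the whole of $\Gamma$ is a single arc with the derivative bounds found above.

Rescaling by $2^j$ and applying the tubular neighbourhood theorem gives (a) for small $c_0$. Property (b) holds by construction. Property (c) follows from \eqref{eq:flat}, since $|\pi|\le C2^{-j}$ on the forward part of the tube and $W=0$ on the return part.
\end{proof}

\paragraph{Choice of a chart}
Given a ball $\mathbb B\subset\BR^m$ and $\epsilon>0$, we may assume that $\CM$ has a chart containing $\mathbb B$ in which
\begin{equation}\label{eq:chart}
\grad x_1=e_1,\qquad |g^{-1}-I|\le\epsilon .
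\end{equation}
To see this, take Fermi coordinates about a small piece of hypersurface, with $x_1$ the signed distance and $g(0)=I$. Then dilate the coordinates and multiply the metric by the matching constant. Multiplying the objective by the same constant leaves \eqref{eq:sgd} unchanged, so an example for the rescaled metric gives one for the original metric.

\subsection{Proof of Theorem \ref{th:pos}}
Case (ii) rests on the following inequality. Its constants do not depend on the Hessian.

\begin{lemma}\label{lem:quad}
Let $P$ be a quadratic polynomial on $\BR^m$ with $\alpha_k\|\nabla^2P\|<1$ for $0\le k<n$. Let $y_0=0$ and $y_{k+1}=y_k-\alpha_k(\nabla P(y_k)+\zeta_k)$. Suppose that
\[
\Big|\sum_{i\le k<i'}\alpha_k\zeta_k\Big|^2\le E\,(t_{i'}-t_i)\qquad(0\le i<i'\le n).
\]
Then $P(y_n)-P(0)\le mE-|y_n|^2/(4t_n)$.
\end{lemma}

\begin{proof}
After diagonalizing, it suffices to treat $P(y)=vy+\lambda y^2/2$ on $\BR$. Put
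\[
w_k=\prod_{k<i<n}(1-\alpha_i\lambda),\qquad \mu=1+w_{-1},\qquad
\tau=\sum_{k=0}^{n-1}\alpha_kw_k,\qquad X=\sum_{k=0}^{n-1}\alpha_kw_k\zeta_k .
\]
Then $y_n=-\tau v-X$, and telescoping gives $\lambda\tau=1-w_{-1}$. Eliminating $v$ and $\lambda$,
\[
P(y_n)=-\frac{\mu y_n^2}{2\tau}-\frac{Xy_n}{\tau}\le-\frac{\mu y_n^2}{4\tau}+\frac{X^2}{\mu\tau}.
\]
The weights $w_k$ are monotone and lie in $(0,\mu]$. Hence $\tau\le\mu t_n$, and each set $\{k:w_k>\theta\}$ is an interval. By the hypothesis and the Cauchy--Schwarz inequality,
\[
|X|\le\int_0^\mu\Big(E\sum_{k:\,w_k>\theta}\alpha_k\Big)^{1/2}d\theta\le(E\mu\tau)^{1/2}.\qedhere
\]
\end{proof}

Fix a compact set $K$, and work on the event that all iterates lie in $K$. Countably many such events cover the bounded runs. The union $\Sigma$ of the strata of positive codimension is closed, and so is the critical set $Z$. By Sard's theorem on each of these strata, the compact set $F(K\cap\Sigma\cap Z)$ has measure zero.

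Fix a nondegenerate closed interval $I$, with rational endpoints, disjoint from that set. Choose an open set $U\supset K\cap Z\cap F^{-1}(I)$ whose closure is compact and disjoint from $\Sigma$. Near $\overline U$ the function $F$ is $\CC^p$ and $D=\{\grad F\}$. We claim that, almost surely,
\begin{equation}\label{eq:run}
\lim_{n_0\to\infty}\ \sup\{F(x_{n'})-F(x_n):\ n_0\le n\le n',\ x_k\in U\text{ for }n\le k<n'\}=0 .
\end{equation}

\paragraph{The claim implies the theorem}
Suppose that $F(x_k)$ does not converge. Then one of the countably many intervals $I$ lies strictly between its lower and upper limits. Since the increments tend to zero, there are arbitrarily late $n<n'$ with $F(x_k)\in I$ for $n\le k\le n'$ and $F(x_{n'})-F(x_n)\ge|I|/2$.

The compact set $K'=(K\cap F^{-1}(I))\setminus U$ has no critical point. Divide $[n,n']$ alternately into stays in $U$, possibly empty, and blocks $[k,k^+]$ with $x_k\in K'$. By \eqref{eq:run} and Lemma \ref{lem:ode}(b), a stay followed by a complete block changes $F$ by at most $o(1)-\eta<0$. What remains is at most one stay and one incomplete block. These contribute at most $o(1)$, by \eqref{eq:run} and Lemma \ref{lem:ode}(a). This is a contradiction.

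So $F(x_k)$ converges, and Lemma \ref{lem:ode}(b) excludes noncritical limit points.

\paragraph{The claim in case (i)}
Take a compactly supported $\tilde F\in\CC^q$ equal to $F$ near $\overline U$. Mollifying in finitely many charts gives, for small $\delta$, functions $F_\delta$ with
\[
|F_\delta-\tilde F|\le C\delta,\qquad|\grad F_\delta-\grad\tilde F|\le C\delta^{q-1},\qquad\|F_\delta\|_{\CC^2}\le C\delta^{q-2}.
\]
If $q=2$ we simply take $F_\delta=\tilde F$. For $x\in U$ and every $v\in T_x\CM$,
\[
F_\delta(R_x(v))\le F_\delta(x)+\langle\grad F_\delta(x),v\rangle+C\delta^{q-2}|v|^2 .
\]
For $|v|\le1$ this is Taylor's formula. For $|v|>1$ it holds because $F_\delta$ and its gradient are uniformly bounded.

Let $\delta_k$ be the power of $2$ in $[\alpha_k^{1/q},2\alpha_k^{1/q})$. Since $-\langle u,v\rangle\le|u-v|^2/4$, for $x_k\in U$ we obtain
\[
F_{\delta_k}(x_{k+1})-F_{\delta_k}(x_k)\le-\alpha_k\langle\grad F_{\delta_k}(x_k),G_k-\BE_kG_k\rangle+C\alpha_k^{3-2/q}(1+|G_k|^2).
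\]
Sum the right side over the indices with $x_k\in U$. The first terms form an $L^2$-bounded martingale, and the second terms have summable expectations. So the series converges almost surely. Changing from $F_{\delta_k}$ to $F_{\delta_{k+1}}$ costs $O(\delta_n)$ in total after time $n$, because $\delta_k$ is dyadic and nonincreasing. It costs nothing if $q=2$. This proves \eqref{eq:run}.

\paragraph{The claim in case (ii)}
For a large $n$ with $x_n\in U$, put
\[
E=\alpha_n\log^2n,\qquad\ell=E^{1/q},\qquad\Theta=\epsilon\ell^{2-q},
\]
where $\epsilon\in(0,1)$ is fixed below. Let $y_k$ be the normal coordinates of $x_k$ centred at $x_n$. Follow the iterates until the first $k$ with $|y_k|\ge\ell$ or $t_k-t_n\ge\Theta$, and call this range of indices a window. Since $\Theta=O(n^{b/3})$ and $t_{2n}-t_n\asymp n^{1-b}$, the window ends before $2n$. Within it, $|y_k|\le2\ell$ and $t_k-t_n\le2\Theta$.

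Let $P$ be the second order Taylor polynomial of $F$ in these coordinates. As $g=I+O(|y|^2)$ and $q\le3$, for $|y|\le2\ell$ we have
\[
|F-P|\le CE,\qquad|\grad F-\nabla P|\le C\ell^{q-1}.
\]
Hence $y_{k+1}=y_k-\alpha_k(\nabla P(y_k)+\zeta_k)$, where $\zeta_k$ is a bounded martingale difference plus a term $O(\ell^{q-1})$. The latter includes the retraction error $O(\alpha_k)$.

Set the martingale differences to zero after the window. By Azuma's inequality, they satisfy the hypothesis of Lemma \ref{lem:quad} outside an event of probability $Cn^2e^{-c\log^2n}$. By the Borel--Cantelli lemma this holds for all large $n$. The remaining terms satisfy the hypothesis with constant $C\ell^{2q-2}\Theta\le CE$. So throughout the window
\[
F(x_k)-F(x_n)\le CE-\frac{|y_k|^2}{8\Theta},
\]
with $C$ independent of $\epsilon$.

Fix $\epsilon<1/(8C)$. Since $\ell^2/\Theta=E/\epsilon$, a window ending with $|y_k|\ge\ell$ does not increase $F$. Any other window lasts for time at least $\Theta$, and $E/\Theta=E^{2-2/q}/\epsilon$. It therefore increases $F$ by at most a constant times
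\[
\sum_{k\text{ in the window}}\alpha_k(\alpha_k\log^2k)^{2-2/q}.
\]
The full series converges because $b(3-2/q)>1$. A stay in $U$ splits into consecutive windows and one incomplete window, which adds at most $CE=o(1)$. This proves \eqref{eq:run} and the theorem. \qed

\subsection{Proof of Theorem \ref{th:det}}
If $p=1$, apply Lemma \ref{lem:track} in $\BR^m$ with exponent $3/2$, and put $e=0$. If $1<p<m-1$, apply it in the hyperplane $\BR^{m-1}\times\{0\}$, and put $e=e_m$. In the latter case, extend $W$ to $\BR^m$ by multiplying it with a cutoff in the last coordinate, equal to $1$ on $[-1,1]$. Place the construction in a large chart satisfying \eqref{eq:chart}.

For small $\varepsilon>0$, define $\sigma_0=2$ and
\[
\sigma_{k+1}=\sigma_k+\varepsilon\alpha_k\Big(\frac1{\sigma_k}+|\nabla W(\Gamma(\sigma_k))|\Big),\qquad
\bar x_k=\Gamma(\sigma_k)+\varepsilon3^{-k}e .
\]
Then $\sigma_k\to\infty$, its increments tend to zero, and $\sigma_k\le C(k+1)$. The vectors $(\bar x_{k+1}-\bar x_k)/(\varepsilon\alpha_k)$ are bounded uniformly in $k$ and $\varepsilon$. By Lemma \ref{lem:track}(b) and (c), they equal $-\grad W(\bar x_k)+o(1)$. Inverting the retraction near the zero section, we find tangent vectors $v_k=O(\varepsilon)$ with
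\[
R_{\bar x_k}(-\alpha_kv_k)=\bar x_{k+1},\qquad v_k=\varepsilon\grad W(\bar x_k)+o(1).
\]

Lemma \ref{lem:track}(a) and $\alpha_k\ge c2^{-k}$ give $|\bar x_l-\bar x_k|\ge c\varepsilon3^{-k}$ for $l>k$. Let $U_k$ be the open ball of radius $c'\varepsilon4^{-k}$ about $\bar x_k$. For small $c'$, the doubled balls are disjoint, and if $p>1$ they lie strictly above the hyperplane. Let $\chi_k$ be rescaled copies of one cutoff, equal to $1$ on $U_k$ and supported in its double. Put
\begin{align*}
P_k(x)&=\varepsilon W(\bar x_k)+g_{\bar x_k}(v_k,x-\bar x_k)+\frac{g_{\bar x_k}(x-\bar x_k,x-\bar x_k)}{2\alpha_k},\\
F&=\varepsilon W+\sum_k\chi_k\,(P_k-\varepsilon W).
\end{align*}
The function $P_k-\varepsilon W$ vanishes at $\bar x_k$. Its gradient on the doubled ball tends to zero, because $4^{-k}/\alpha_k\to0$. So the terms of the sum have disjoint supports and $C^1$ norms tending to zero, and $F\in C^1$.

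If $p>1$, let $S$ bound a smooth convex body in the chart that lies below the hyperplane and has a flat face containing the closure of $\Gamma$. The sum vanishes on $S$ and is locally finite off $S$. This gives the first assertion.

On $U_k$, step $k$ of the algorithm is the map
\[
x\mapsto R_x\big(-g_x^{-1}g_{\bar x_k}(\alpha_kv_k+x-\bar x_k)\big).
\]
It sends $\bar x_k$ to $\bar x_{k+1}$. The argument of $R_x$ has size $O(\varepsilon)$ and derivative $-I+O(\varepsilon)$, so the map has derivative $O(\varepsilon)$, uniformly in $k$. For small $\varepsilon$ it therefore sends $U_k$ into $U_{k+1}$.

Thus every run starting in $U_0$ is bounded and accumulates at all points of $[2,3]e_1$. At these points $F$ and $\grad F$ agree with $\varepsilon W$ and $\varepsilon\grad W$. By Lemma \ref{lem:track}(b), the values accumulate at both $0$ and $\varepsilon$, and $\frac52e_1$ is not critical. \qed

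\subsection{Proof of Theorem \ref{th:noise}}
We first construct an oscillating potential that turns noise in the direction $e_1$ into a prescribed drift $T$. The effect is of third order in the amplitude.

\begin{lemma}\label{lem:drift}
There are real trigonometric polynomials $\phi(z;T)\in\BR$ and $\Phi_1,\Phi_2,\Phi_3(z;T)\in\BR^m$ in $z\in\BR^m$, with frequencies in a fixed finite set and coefficients polynomial in $T\in\BR^m$, such that for all $\lambda\in\BR$
\[
\big(\partial_{z_1}^2-\lambda\nabla\phi\cdot\nabla\big)\big(z+\lambda\Phi_1+\lambda^2\Phi_2+\lambda^3\Phi_3\big)=\lambda^3T-\lambda^4(\nabla\phi\cdot\nabla)\Phi_3 .
\]
\end{lemma}

\begin{proof}
Choose $m$ orthonormal pairs $(u^l,v^l)$ such that the vectors $u^l+v^l$ form a basis and the $2m$ first coordinates $u^l_1,v^l_1$ are rationally independent. Almost every choice works. Let
\[
\phi=2\sum_l\Big(\cos(u^l\cdot z)+\cos(v^l\cdot z)+\gamma_l\sin((u^l+v^l)\cdot z)\Big)=\sum_\omega\phi_\omega e^{i\omega\cdot z},
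\]
with real $\gamma_l$ to be chosen. Write $A=\partial_{z_1}^2$ and $B=\nabla\phi\cdot\nabla$. Every nontrivial integer combination of the $u^l,v^l$ has nonzero first coordinate. So $A$ is invertible on trigonometric polynomials with such frequencies.

Put $\Phi_1=A^{-1}\nabla\phi$. The constant term of $B\Phi_1$ is $-i\sum_\omega|\omega|^2|\phi_\omega|^2\omega/\omega_1^2$, which vanishes by oddness. So we may put $\Phi_2=A^{-1}B\Phi_1$. The constant term of $B\Phi_2$ is
\begin{equation}\label{eq:triad}
-i\sum_{\omega+\omega'+\omega''=0}\frac{|\omega''|^2\,(\omega\cdot\omega')}{\omega_1^2\,(\omega_1'')^2}\ \omega\ \phi_\omega\phi_{\omega'}\phi_{\omega''}.
\end{equation}
By rational independence, the only triples that occur are the orderings of $\pm(u,v,w)$, where $(u,v)=(u^l,v^l)$ and $w=-u-v$. We have $u\cdot v=0$ and $u\cdot w=v\cdot w=-1$. The vector factors of the six orderings of $(u,v,w)$ therefore add up to
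\[
-\frac{u+v}{u_1^2v_1^2}-\frac{w}{w_1^2}\Big(\frac1{u_1^2}+\frac1{v_1^2}\Big)=\frac{2w}{u_1v_1w_1^2}.
\]
Since $\phi_u\phi_v\phi_w=i\gamma_l$, and the opposite triple contributes equally, \eqref{eq:triad} equals
\[
-\sum_l\frac{4\gamma_l\,(u^l+v^l)}{u_1^lv_1^l(u_1^l+v_1^l)^2}.
\]
Choose the $\gamma_l$, linear in $T$, so that this is $-T$. Put $\Phi_3=A^{-1}(B\Phi_2+T)$, and expand in $\lambda$.
\end{proof}

We also need a standard exponential drift estimate; compare \cite{Hajek}.

\begin{lemma}\label{lem:barrier}
Consider finitely many adapted real processes $(Z_k)_{k\ge k_0}$, each with $Z_{k_0}\le1/2$. Let $k_*$ be the first time that one of them is at least $1$. Suppose that for each process and each $k<k_*$ there is an $\mathcal F_k$-measurable $\beta_k\le1/4$ with $|Z_{k+1}-Z_k|\le\beta_k$, and that
\[
\BE_k[Z_{k+1}-Z_k]\le-\beta_k^2\log^2k\qquad\text{if }Z_k>1/2 .
\]
Then $\mathbb P(k_*<\infty)$ is at most $\sum_{n>k_0}e^{-(\log n)^2/4}$ times the number of processes.
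\end{lemma}

\begin{proof}
An excursion above $1/2$ that begins at time $n$ has $Z_n\le3/4$. By Hoeffding's lemma, $\exp(Z_k\log^2n)$ is a supermartingale until the excursion ends or $k=k_*$. So the excursion reaches $1$ by time $k_*$ with probability at most $e^{-(\log n)^2/4}$. Now sum over $n$ and over the processes.
\end{proof}

\paragraph{The objective}
Take $d$, $W$, $\Gamma$ and $r$ from Lemma \ref{lem:track}. Let $\kappa>0$ be a small constant, fixed below. Use a chart that contains $\overline\CT$ and the support of $W$ and satisfies \eqref{eq:chart} with $\epsilon=\kappa^3$. Take $h=\sqrt2\,x_1$ near $\overline\CT$.

Put $\sigma_k=\sqrt{2t_k}$. This is the intended position of $x_k$ along $\Gamma$, and it is asymptotic to a multiple of $k^{(p-1)/(3p-2)}$. Define
\[
\bar\alpha(s)=a_1s^{-p/(p-1)},\qquad\ell(s)=\kappa^3s\,\bar\alpha(s),
\]
with $a_1$ chosen so that $\alpha_k\sim\bar\alpha(\sigma_k)$. Then $\ell\asymp s^{-1/(p-1)}$ and $\bar\alpha\asymp\ell^p$. Since $p<d$, the ratio $\ell/r$ decays like a negative power of $s$.

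Choose a smooth $\chi(s)\in[0,1]$ with $\chi^{(i)}=O(r^{-i})$ as follows. It equals $1$ outside the intervals $I_j$ and within $r(s_j)$ of their endpoints. It equals $0$ at points of $I_j$ farther than $2r(s_j)$ from both endpoints. Let $J$ be the set of $s$ that lie outside the $I_j$ or within $3r(s_j)$ of an endpoint. By Lemma \ref{lem:track} and \eqref{eq:chart}, on $\CT$ we have
\begin{equation}\label{eq:W}
\begin{aligned}
&|\nabla W|\le C_2/s&&\text{if }s\in J,\\
&\grad W=-|\nabla W|\,e_1&&\text{if }s\in\textstyle\bigcup I_j,\\
&|\nabla W|\ge c_2/s&&\text{if }\chi(s)<1,
\end{aligned}
\end{equation}
with $c_2,C_2$ independent of $\kappa$.

Let $\psi$ be the product of two fixed cutoffs, one in $|\nu|^2/r^2$ and one in $s$. It equals $1$ where $|\nu|\le r/2$ and $s\ge3$, and it vanishes where $|\nu|\ge3r/4$ or $s\le2$. On $\CT$ put
\[
Q=\psi\,\frac{|\nu|^2}{2rs},\qquad
H=\kappa\,\psi\,\chi(s)\,\bar\alpha(s)\,\phi\Big(\frac{x}{\ell(s)};T(s)\Big),
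\]
and extend both by zero. The objective is
\[
F=\kappa^{2/3}W+\kappa^{1/3}Q+H .
\]
The term $Q$ will keep the iterates near $\Gamma$, and $H$ will move them along it.

We check that $F\in\CC^p$. Since $|\nabla\log\ell|=O(1/s)$, the map $z(x)=x/\ell(s(x))$ satisfies
\begin{equation}\label{eq:z}
Dz=\ell^{-1}(I+o(1)),\qquad D^iz=o(\ell^{-i})\quad(i\ge2)
\end{equation}
as $s\to\infty$. All other factors vary on the scale $r\gg\ell$. So $|D^iH|\le C_i\ell^{p-i}$, and likewise $|D^iQ|\le C_ir^{d-i}$.

Split $H$ by a smooth dyadic partition of unity in $s$. The pieces are smooth and compactly supported. Their $C^{\lceil p\rceil-1}$ norms are summable, and their $\CC^p$ norms are bounded by interpolation. Each point lies in boundedly many supports, so each H\"older quotient involves boundedly many pieces. Thus $H\in\CC^p$, and the same argument applies to $Q$.

\paragraph{The corrected iterate}
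For an adapted process $X$, write $\CL X=\alpha_k^{-1}\BE_k[X_{k+1}-X_k]$. The estimates that follow hold for large $k$, uniformly over $x_k\in\CT$ with
\begin{equation}\label{eq:region}
|\nu|\le r/3,\qquad 1/5\le s/\sigma_k\le5 .
\end{equation}
Functions without an argument are evaluated at $x_k$. In $O$-terms that display a power of $\kappa$, the constant depends neither on $\kappa$ nor on the retraction. Other constants may depend on both.

Put
\[
\theta=\frac{\bar\alpha(s)}{\alpha_k}=(1+o(1))\Big(\frac{\sigma_k}{s}\Big)^{p/(p-1)},\qquad\lambda=\kappa\theta\chi(s).
\]
On \eqref{eq:region}, $\theta$ lies between two positive constants independent of $\kappa$. Also $\alpha_k/\ell=1/(\kappa^3\theta s)$. Define
\[
Y(k,x)=x+\ell\sum_{i=1}^3\lambda^i\,\Phi_i(z(x);T(s)),\qquad Y_k=Y(k,x_k).
\]
Then $|Y_k-x_k|\le C\ell=o(r)$. We claim that $|Y_{k+1}-Y_k|\le C\alpha_k$ and
\begin{equation}\label{eq:LY}
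\CL Y=\frac1s\Big(\theta^2\chi^3\,T-\kappa^{1/3}\frac\nu r+O(\kappa)\Big)-\kappa^{2/3}\grad W .
\end{equation}

In the chart, a step of the algorithm is
\[
x_{k+1}-x_k=-\alpha_k\big(\grad F+\sqrt2\,\xi_{k+1}e_1\big)+O(\alpha_k^2).
\]
Moreover, $\nabla Q=\nu/(rs)+o(1/s)$ and $\alpha_k=o(1/s)$. If $s\notin J$, then $H=0$ and $Y(\cdot,x)=x$ within distance $cr$ of $x_k$, so the claim is immediate.

Let $s\in J$, and put $\Phi=z+\sum_i\lambda^i\Phi_i$. By \eqref{eq:z},
\begin{gather*}
DY=D_z\Phi+o(1)=I+O(\kappa),\qquad D^2Y=\ell^{-1}\big(D_z^2\Phi+o(1)\big),\qquad D^3Y=O(\ell^{-2}),\\
\nabla H=\frac{\alpha_k}{\ell}\,\lambda\nabla_z\phi+o(1/s)=O(\kappa^{-2})/s .
\end{gather*}
Together with \eqref{eq:W}, this gives $\grad F=o(1)$. The second moment of the step is therefore $\alpha_k^2(2e_1e_1^\top+o(1))$. We apply Taylor's formula to $Y$ and bound four errors.
\begin{itemize}
\item Replacing $k$ by $k+1$ changes $Y$ by $O(\ell/k)=o(\alpha_k/s)$, because $s^2/k\to0$.
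\item The third order remainder is $O(\alpha_k^3/\ell^2)=o(\alpha_k/s)$.
\item Replacing $\grad H$ by $\nabla H$ changes $\CL Y$ by $O(\kappa)/s$, by \eqref{eq:chart}.
\item Replacing $DY$ by $I$ in the terms with $W$ and $Q$ changes $\CL Y$ by $O(\kappa)/s$.
\end{itemize}
It follows that
\[
\CL Y=\frac{\alpha_k}{\ell}\big(\partial_{z_1}^2-\lambda\nabla_z\phi\cdot\nabla_z\big)\Phi-\kappa^{1/3}\frac{\nu}{rs}-\kappa^{2/3}\grad W+\frac{O(\kappa)}s .
\]
Lemma \ref{lem:drift} now gives \eqref{eq:LY}. The bound on the increments follows from the bound on $DY$ and the first error estimate.

\paragraph{Staying near the curve}
Let $Z^1_k$ be the value of $16|\nu|^2/r^2$ at $Y_k$. This function has gradient $32\nu/r^2+O(1/s)$ and Hessian $O(r^{-2})$. The $O(1/s)$ term and the Hessian contribute $o(1/(rs))$ to $\CL Z^1$, since $\CL Y$ is bounded and $\alpha_ks\asymp\ell=o(r)$.

We have $\nu(Y_k)=\nu(x_k)+o(r)$. If $s\in I_j$, then $\nu(Y_k)$ is exactly orthogonal to $\grad W$, by \eqref{eq:W} and because $\Gamma$ is straight on a larger interval. Otherwise $|\nabla W|\le C_2/s$. So \eqref{eq:LY} gives
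\[
\CL Z^1=\frac{-2\kappa^{1/3}Z^1_k+O(\kappa^{2/3})}{rs}.
\]
For small $\kappa$, this is at most $-c/(rs)$ when $Z_k^1>1/2$. The increments of $Z^1$ are bounded by $\beta_k=C\alpha_k/r$. The hypothesis of Lemma \ref{lem:barrier} holds for large $k$, because $(\ell/r)\log^2k\to0$.

\paragraph{Keeping pace with the stepsizes}
The factor $\theta^2$ in \eqref{eq:LY} speeds up an iterate that lags behind $\sigma_k$ and slows down one that is ahead. To use this, put $V=s\,\langle\nabla s(Y_k),\CL Y\rangle$. By \eqref{eq:W} and \eqref{eq:LY}, for small $\kappa$,
\begin{align*}
V&=\mu\theta^2\chi^3+O(\kappa^{2/3})&&\text{if }s\in J,\\
V&\ge c_2\kappa^{2/3}-O(\kappa)\ge\kappa&&\text{if }\chi(s)<1 .
\end{align*}

We modify the arclength in two ways to deal with the intervals $I_j$. Let $u_-(s)=\int_1^s\chi$. Let $u_+$ be smooth, with bounded second derivative and $u_+'\ge1$, such that $u_+'=1/\kappa$ on each $I_j$ and $u_+'=1$ at distance more than $1$ from these intervals. Since $s_j$ grows geometrically, $u_\pm(s)\sim s$. The Hessian of $u_\pm\circ s$ is $O(1/r)$, so
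\[
s\,\CL\big[u_\pm(s(Y))\big]=u_\pm'(s(Y_k))\,V+o(1).
\]
For $u_-$, this is at most $2$ when $\theta\le1$, because $u_-'(s(Y_k))\neq0$ forces $s\in J$. For $u_+$, it is at least $1/2$ when $\theta\ge1$. Here we use the first estimate for $V$ if $\chi=1$ and the second if $\chi<1$.

Put $X_k^\pm=u_\pm(s(Y_k))/\sigma_k=s/\sigma_k+o(1)$. Since $\sigma_{k+1}-\sigma_k\sim\alpha_k/\sigma_k$,
\[
\sigma_k^2\,\CL X^\pm=(1+o(1))\,\frac{s\,\CL[u_\pm(s(Y))]}{X_k^\pm}-X_k^\pm+o(1).
\]
If $X_k^-\ge2$, then $\theta\le1$ and the right side is at most $-1+o(1)$. If $X_k^+\le1/2$, then $\theta\ge1$ and it is at least $1/2-o(1)$. Consequently the processes
\[
Z^2=X^-/4,\qquad Z^3=3/2-2X^+
\]
satisfy $\CL Z^i\le-c/\sigma_k^2$ whenever $Z_k^i>1/2$. Their increments are bounded by $\beta_k=C\alpha_k/\sigma_k$. They satisfy the hypothesis of Lemma \ref{lem:barrier} for large $k$, because $\alpha_k\log^2k\to0$.

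\paragraph{Conclusion}
Fix $\kappa$ small enough for the estimates above. Start at a large index $k_0$, within distance $r(\sigma_{k_0})/10$ of $\Gamma(\sigma_{k_0})$. Then $Z^1$, $Z^2$ and $Z^3$ start below $1/2$. While all three are below $1$, we have
\[
|\nu|/r\le1/4+o(1),\qquad 1/4-o(1)\le s/\sigma_k\le4+o(1).
\]
One step changes these ratios by $o(1)$. So by induction \eqref{eq:region} holds up to and including the time $k_*$. Lemma \ref{lem:barrier} then shows that $k_*=\infty$ with probability at least $1-\eta$, once $k_0$ is large.

On this event the iterates stay in the bounded set $\CT$, and $s(x_k)\to\infty$ with increments tending to zero. By Lemma \ref{lem:track}(b), every point of $[2,3]e_1$ is a limit point. Along the iterates, $Q$, $H$ and their gradients tend to zero. Hence $F(x_k)$ accumulates at both $0$ and $\kappa^{2/3}$, and
\[
\grad F(\tfrac52e_1)=\kappa^{2/3}\grad W(\tfrac52e_1)\neq0 .
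\]
This proves the theorem. \qed

\end{document}
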